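# On the Uneven Spacing of Optimal Averaged Hausdorff Archives for Curved Pareto Fronts with Three Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** An archive is a finite approximation of a Pareto front, and the averaged Hausdorff distance $\Delta_2$ is a common measure of its quality. For linear and circular fronts with two objectives the optimal archives are equally spaced. A conjecture going back to Gersho predicts a similar regularity in higher dimensions: as the size $m$ grows, every Voronoi cell should carry the same share of the mean squared error.

We prove that this fails on curved surfaces. Consider a compact smooth front with three objectives, with piecewise smooth boundary and convex corners, whose Gaussian curvature does not vanish identically. For large $m$, every optimal archive has at least $c\sqrt m$ elements whose share of the error differs from any prescribed value by a fixed percentage. The same holds for the cell area and for the mean distance to the neighbors. The coefficient of variation of each quantity has exact order $m^{-1/4}$. The argument also disproves the cellwise form of Gersho's conjecture for the bivariate normal distribution, in every nonempty open subset of the plane.

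**Keywords:** Multi-objective optimization · Averaged Hausdorff distance · Optimal archives · Spacing · Quantization

## 1 Introduction

A quality indicator expresses a preference among the finite approximations of a Pareto front, and its optimal archives show what that preference is. The averaged Hausdorff distance $\Delta_p$ [1] is valued because it favors evenly spread points. With two objectives, its optimal archives are equally spaced on linear and circularly concave fronts [2]. Rudolph, Schütze and Trautmann [3] treated the circularly convex front for $p=2$. There the archive leaves the front slightly but remains equally spaced. They left the case of three objectives open.

The question of even spacing has a counterpart in quantization theory. Gersho [4] argued that the cells of a large optimal quantizer contribute equally to its error. In the cellwise form discussed by Graf, Luschgy and Pagès [5], the conjecture says that the contribution of every cell is asymptotic to $1/m$ times the total. (It is distinct from Gersho's conjecture on the shape of the cells.) It holds for broad classes of distributions on the line [6]. In higher dimensions the contributions are known to agree up to constant factors, for large classes of densities and for cells meeting a compact subset of the interior of the support [5].

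In dimension two, Fejes Tóth's theorem [7] and its stable versions [8,9] show that *most* cells are almost regular hexagons of the expected size. Upper bounds on the number of other cells are studied in [10], and chains of such cells are observed in spherical crystals [11]. Exceptional shapes do not decide the conjecture, however, since a slightly smaller pentagon has the same error as a hexagon.

We show that equality fails for the squared Euclidean distance on every smooth compact front with convex corners that is not intrinsically flat. It fails separately for the error of a cell, for its area and for the mean distance to its neighbors. The failure occurs in every open part where the Gaussian curvature is nonzero, and among the hexagonal cells themselves. A version with a density covers the bivariate normal distribution. For compact fronts the lower bound has the right order: the three coefficients of variation decay exactly like $m^{-1/4}$.

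Section 2 collects four tools. Section 3 defines the indicator and the cell measures. The theorems are stated and proved in Sect. 4, and Sect. 5 concludes.

## 2 Mathematical Preliminaries

The lemmas of this section are variants of known facts, proved here in the form needed later. We identify the plane with $\mathbb C$ and write $\partial,\bar\partial$ for the Wirtinger derivatives. Put

$$\zeta=e^{i\pi/3},\qquad s=(2/\sqrt3)^{1/2},\qquad \Lambda=s(\mathbb Z+\zeta\mathbb Z),\qquad G=\frac5{18\sqrt3}.$$

The Voronoi cell of $\Lambda$ is a regular hexagon of area $1$ and second moment $G$. The letters $c,C$ denote positive constants whose values may change.

**Definition 1.** Let $\Pi$ be a convex polygon with $0$ in its interior. If $\Pi$ is a hexagon, let $w_1,\dots,w_6$ be the mirror images of $0$ in its sides, in counterclockwise order. The *misfit* of $\Pi$ is then

$$\eta(\Pi)=\min\Big\{1,\ \min_{|a|=1}\max_j|aw_j-s\zeta^j|\Big\}.$$

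For all other polygons $\eta(\Pi)=1$.

The first lemma is a stable form of Fejes Tóth's moment inequality, cf. [7–9].

**Lemma 1.** *There are $\kappa,c>0$ such that every convex $n$-gon $\Pi$ with $0$ in its interior satisfies*

$$\int_\Pi|z|^2\ \ge\ 2G|\Pi|-G-\kappa(n-6)+c\,\eta(\Pi)^2 .$$

*Proof.* Cut $\Pi$ into $n$ triangles with apex $0$. Let $f(\alpha)=3\sin\alpha/(2+\cos\alpha)$. A triangle with legs $l,l'$, apex angle $\alpha$ and area $t$ has moment

$$\frac t6(l-l')^2+\frac{t^2}{f(\alpha)}=2Gt-G^2f(\alpha)+\frac t6(l-l')^2+\frac{(t-Gf(\alpha))^2}{f(\alpha)} .$$

Since $f''=6\sin\alpha(\cos\alpha-1)/(2+\cos\alpha)^3<0$ on $(0,\pi)$, we have

$$f(\alpha)\le\tfrac{3\sqrt3}5+\tfrac{24}{25}(\alpha-\tfrac\pi3)-c(\alpha-\tfrac\pi3)^2 .$$

Summation gives the claim with $\kappa=G^2(3\sqrt3/5-8\pi/25)>0$ and with a sum $\Sigma$ of nonnegative terms in place of $c\eta^2$.

If $n\ne6$, some angle differs from $\pi/3$ by at least $\pi/21$, so $\Sigma\ge c$. If $n=6$ and $\Sigma$ is small, then $\alpha-\pi/3$, $t-1/6$ and $l-l'$ are $O(\sqrt\Sigma)$ for all six triangles. Hence $\eta\le C\sqrt\Sigma$. □

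For a triangle $T$, let $I(T)$ be the integral over $T$ of the squared distance to the nearest vertex.

**Lemma 2.** *Let an affine map with linear part $az+b\bar z$ send $T$ onto an elementary triangle of $\Lambda$. Put $J=2|T|=1/(|a|^2-|b|^2)$ and $\mu=b/a$, and let $|J-1|+|\mu|\le e$ with $e$ small. If $T$ moves with an affine velocity field $\xi$, then*

$$\dot I(T)=4G\,|T|\operatorname{Re}\big(J\,\partial\xi-\tfrac35\,\bar\mu\,\bar\partial\xi\big)+O(e^2|\nabla\xi|).$$

*Proof.* Cutting an acute triangle with sides $l_j$ and circumradius $R_T$ into six right triangles gives the known formula [12]

$$I(T)=\tfrac1{12}|T|\,(l_1^2+l_2^2+l_3^2-4R_T^2).$$

Here $l_j^2=Js^2(\cosh2\beta+\sinh2\beta\cos\theta_j)$, where $\tanh\beta=|\mu|$ and the $\theta_j$ differ by $2\pi/3$. Moreover $4R_T^2=l_1^2l_2^2l_3^2/J^2$. Therefore

$$I(T)=\tfrac12GJ^2\big(1+\tfrac65|\mu|^2+O(|\mu|^3)\big),$$

with a smooth remainder. Now insert $\dot J=2J\operatorname{Re}\partial\xi$ and $\dot\mu=-\bar\partial\xi+O(|\mu||\nabla\xi|)$. □

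Next comes a planar rigidity estimate in the spirit of [13].

**Lemma 3.** *Let $|v|\le C$ and $\bar\partial v=\nu+\partial g$ on $B(z,2r)$, in the sense of distributions. Put $H=\|g\|_2+\big\||v|-1\big\|_2$, with norms taken over this disc. Then there is a constant $v_0$ of modulus $1$ with*

$$\|v-v_0\|_{L^1(B(z,r))}\le Cr\,(\|\nu\|_1+H).$$

*If $\nu=0$, then also $\|v-v_0\|_{L^2(B(z,r))}\le CH$.*

*Proof.* By scaling let $r=1$. We may assume that $\delta=\|\nu\|_1+H$ is small. Extend $\nu$ and $g$ by zero, and let $v_1,v_2$ be the Cauchy transforms of $\nu$ and $\partial g$. Then $\|v_1\|_{L^1(B(z,2))}\le C\|\nu\|_1$ and $\|v_2\|_2=\|g\|_2$.

The function $f=v-v_1-v_2$ is holomorphic, and $\big\||f|-1\big\|_1\le C\delta$. By Montel's theorem, $1/2\le|f|\le2$ on $B(z,3/2)$ if $\delta$ is small. There $\log|f|$ is harmonic with $L^1$-norm $O(\delta)$. So on $B(z,1)$ the function $f$ is uniformly within $O(\delta)$ of a constant of modulus $1$. □

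The last lemma is related to the linear size of compressed quadtrees. Let $X\subset\mathbb C$ be finite, let $d_X$ be the distance from $X$, and let $r_1\le r_2$ be powers of two. A disc $B(x,r)$, with $x\in X$ and $r\in[r_1,r_2]$ a power of two, is *isolated* if no $x'\in X$ satisfies $r/8<|x-x'|<8r$.

**Lemma 4.** *There is a family $\mathcal F$ of isolated discs with the following properties.*

*(a) Their fourfold enlargements are disjoint.*

*(b) If $B(x,r)$ is isolated, then $B(x,r/2)$ lies in a member of $\mathcal F$.*

*(c) The integral of $d_X^{-2}$ over $\{r_1/4\le d_X<r_2/2\}\setminus\bigcup\mathcal F$ is at most $C|X|$.*

*Proof.* Go through the isolated discs by decreasing radius. Keep $B(x',r')$ unless $|x-x'|\le r/8$ for a disc $B(x,r)$ kept earlier. This gives (a) and (b).

For (c), choose nested sets $X_t$, indexed by the powers of two. Let $X_t=X$ for small $t$, and let $X_{2t}$ be a maximal $2t$-separated subset of $X_t$. Every point of $X$ is within $2t$ of $X_t$.

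Let $z\notin\bigcup\mathcal F$ with $r/4\le d_X(z)<r/2$, and let $x\in X$ be nearest to $z$. By (b), $B(x,r)$ is not isolated. Hence $X_{r/64}$ has two distinct points within $9r$ of $z$ and of each other. At most one of them lies in $X_{16r}$. These $z$ therefore contribute at most $C|X_{r/64}\setminus X_{16r}|$ to the integral. The sum over $r$ is at most $C|X|$. □

## 3 Averaged Hausdorff Distance

Let $F\subset\mathbb R^3$ be the front and $Z\supseteq F$ a closed set of attainable objective vectors. An *archive* of size $m$ is a subset of $Z$ with $m$ elements. Let $P=\varrho\,dA$ be a probability measure on $F$. For the usual indicator $\varrho$ is constant.

**Definition 2.** The *averaged Hausdorff distance* of an archive $Y$ is $\Delta_2=\max(\mathsf{GD}_2,\mathsf{IGD}_2)$, where

$$\mathsf{GD}_2^2=\frac1m\sum_{y\in Y}d(y,F)^2,\qquad \mathsf{IGD}_2^2=\int_Fd(x,Y)^2\,dP(x).$$

We consider two settings.

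**(A)** $F$ is a compact region in a smooth embedded surface. It is bounded by finitely many smooth arcs, which meet at interior angles in $(0,\pi)$. The density $\varrho$ is smooth and positive on the surface.

**(B)** $F=Z=\mathbb R^2$, the density $\varrho$ is smooth and positive, and $P$ has a finite moment of some order greater than $2$.

Setting (A) contains the spherically concave front $\{x\ge0:|x|=1\}$ and its convex mirror image, the analogues of the fronts in [2,3]. Setting (B) is classical quantization.

We call an archive *IGD-optimal* if it minimizes $\mathsf{IGD}_2$ among archives of its size. Such archives exist and satisfy $\mathsf{IGD}_2^2=O(1/m)$. In (A) the bound follows by taking a net. In (B) it follows from Zador's theorem [14, Thm. 6.2], by which $m\,\mathsf{IGD}_2^2$ has a finite limit.

**Definition 3.** The *cell* of $y\in Y$ is $V_y=\{x\in F:|x-y|=d(x,Y)\}$. Two elements are *neighbors* if their cells intersect. With $\hat y$ a point of $F$ nearest to $y$, the three *cell measures* are

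$$q^{(1)}_y=\varrho(\hat y)^{1/4}\cdot(\text{mean distance from }y\text{ to its neighbors}),$$

$$q^{(2)}_y=\varrho(\hat y)^{1/2}\operatorname{area}(V_y),\qquad q^{(4)}_y=\int_{V_y}|x-y|^2\,dP(x).$$

The upper index is the degree of homogeneity. The powers of $\varrho$ compensate for the varying point density and are irrelevant if $\varrho$ is constant. The numbers $q_y^{(4)}$ are the contributions in Gersho's conjecture.

The following exchange argument is of the kind used in [5,15].

**Lemma 5.** *Let $F_0=F$ in setting (A), and let $F_0$ be a closed disc in setting (B). Let $m$ be large and $Y$ be IGD-optimal. Then every cell is nonempty, and every $y$ whose cell meets $F_0$ satisfies:*

*(a) $V_y\subset B(y,Cm^{-1/2})$;*

*(b) $|y-y'|\ge cm^{-1/2}$ for all other $y'\in Y$;*

*(c) $y$ is within $C/m$ of $F$ and of the $P$-centroid of $V_y$.*

*Proof.* Let $\varepsilon^4>0$ be the supremum of the decrease of $\mathsf{IGD}_2^2$ obtainable by adding one point of $F$. Then $\varepsilon^4\le\mathsf{IGD}_2^2\to0$. Deleting an element costs no more after a point has been added than before. By optimality, deleting any element of $Y$ therefore costs at least $\varepsilon^4$. In particular all cells have positive measure.

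Adding a point $x$ in or near $F_0$ gains at least $c\min\{1,d(x,Y)\}^4$. Hence $d(x,Y)\le C\varepsilon$ there, and $V_y\subset B(y,C\varepsilon)$. In (B) the last step uses that cells are convex.

Deleting $y$ and assigning its cell to $y'$ costs at most $C\varepsilon^2|y-y'|(\varepsilon+|y-y'|)$. Thus $|y-y'|\ge c\varepsilon$. This separation gives $\mathsf{IGD}_2^2\ge c\varepsilon^2$, and the covering property gives $m\ge c\varepsilon^{-2}$. Hence $\varepsilon\asymp m^{-1/2}$, which proves (a) and (b).

Locally $F$ is a smooth image of a convex set. So the centroid $\bar y$ of $V_y$ satisfies $d(\bar y,F)\le C\varepsilon^2$. By optimality $y$ is a point of $Z$ nearest to $\bar y$, and (c) follows. □

## 4 Spacing of Optimal Archives

Let $K$ be the Gaussian curvature of $F$ and $\triangle_F$ its Laplace–Beltrami operator.

**Theorem 1.** *In setting (A) or (B), let $U\subseteq F$ be relatively open and contain a point where $4K\ne\triangle_F\log\varrho$. Then there is $c>0$ such that the following holds for all large $m$. For every IGD-optimal archive of size $m$, every $k\in\{1,2,4\}$ and every $t>0$, at least $c\sqrt m$ elements $y$ have $V_y\subset U$, have exactly six neighbors, and satisfy*

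$$|q_y^{(k)}-t|\ \ge\ c\,t .$$

For a normal density $\triangle_F\log\varrho<0$ everywhere. Taking for $t$ the smallest contribution of a cell in $U$ gives the following.

**Corollary 1.** *Let $P$ be a nondegenerate bivariate normal distribution and $U\ne\emptyset$ open. There is $c>0$ such that, for all large $m$, every optimal quadratic $m$-point quantizer has two cells in $U$ whose contributions to the error have ratio at least $1+c$.*

**Theorem 2.** *In setting (A) and for large $m$, the $\Delta_2$-optimal archives are the IGD-optimal ones. For each $k\in\{1,2,4\}$, the coefficient of variation of $(q_y^{(k)})_{y\in Y}$ is at most $Cm^{-1/4}$. It is at least $cm^{-1/4}$ unless $4K\equiv\triangle_F\log\varrho$. In particular, for constant $\varrho$ it has exact order $m^{-1/4}$ whenever $K\not\equiv0$.*

The proof follows the orientation of the local hexagonal pattern. Section 4.1 transfers the problem to the plane, and Sect. 4.2 bounds the total misfit. Section 4.3 shows that the orientation cannot turn where the cells are nearly regular and have equal measures. In Sect. 4.4 we show that the badly shaped cells cannot supply the turning that curvature requires. Section 4.5 returns to $\Delta_2$.

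### 4.1 Planar Model

Let $\psi$ be an isothermal chart of the surface, defined near the closed unit square, with conformal factor $\lambda_0$. For a number $L\asymp\sqrt m$, we let $z\in Q=[0,L]^2$ stand for the point $x=\psi(z/L)$. Put $\lambda=\varrho^{1/4}\lambda_0$ and $\varphi=\log\lambda$, as functions of $z$. Then

$$|\nabla^j\varphi|\le CL^{-j}\quad(j=0,1,2),\qquad 4\,\partial\bar\partial\varphi=L^{-2}\lambda_0^2\big(\tfrac14\triangle_F\log\varrho-K\big). \tag{1}$$

Let $Y$ be IGD-optimal. The *site* $w$ of $y\in Y$ is the coordinate of $\hat y$. Let $W$ be the set of sites and $\Pi_w$ the planar Voronoi cell of $w$. By Lemma 5(c), for $|z-w|\le C$,

$$L|x-y|=\lambda_0|z-w|+O(1/L),\qquad L^4|x-y|^2\,dP=\big(\lambda^4|z-w|^2+O(1/L)\big)\,dz. \tag{2}$$

Let $R\subseteq Q$ correspond to a fixed part of $F$ that has positive area and whose boundary lies in finitely many smooth arcs. Put $n_R=\int_R\lambda^2$. A site in $R$ is *inner* if its distance from $\partial R$ exceeds a large constant $C_0$.

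By Lemma 5 the sites are $c$-separated, and $\Pi_w\subset B(w,C)$ for inner $w$. By (2), the cells $V_y$ and $\Pi_w$ differ only within $O(1/L)$ of boundedly many bisectors. So Lemma 5(c) yields

$$\Big|\int_{\Pi_w}(z-w)\,dz\Big|\le C/L\qquad(w\text{ inner}). \tag{3}$$

Put $\eta_w=\eta\big(\lambda(w)(\Pi_w-w)\big)$ for inner sites, and $\eta_w=1$ for the other sites in $R$. Fix a small absolute constant $\eta_0$. A site with $\eta_w\ge\eta_0$ is a *defect*. A site with no defect within distance $C_0$ is *regular*.

Around a regular site all planar cells are almost regular hexagons. So three of them meet at each vertex, and the Delaunay triangles are almost equilateral. By (2), the corresponding $y$ has exactly the six neighbors given by $\Pi_w$.

We normalize the chosen cell measure by writing $q_w$ for $Lq_y^{(1)}/s$, for $L^2q_y^{(2)}$ or for $L^4q_y^{(4)}/G$. These numbers are bounded. At a regular site, $q_w$ is within $O(1/L)$ of the corresponding planar quantity of $\lambda(w)(\Pi_w-w)$. In particular,

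$$q_w=1+O(\eta_w+1/L). \tag{4}$$

### 4.2 Total Misfit

We first build a competitor from lattice patches joined by rows of dislocations, as in the grain boundaries of Read and Shockley [16]. For the sphericity of polyhedra, Taranovsky [17] obtained an error term of the corresponding order and conjectured a fractal pattern of non-hexagonal faces.

**Proposition 1.** *For large $L$ there is a set $W^*\subset\overline R$ of at most $n_R$ points with $d(z,W^*)\le C$ on $R$ and*

$$\int_R\lambda^4\,d(z,W^*)^2\le Gn_R+CL .$$

*Proof. Patches.* Subdivide $Q$ dyadically into generations $j=0,\dots,j_0$, where $4^{j_0}\asymp L^{1/2}$. For each square $S$, let $A_S$ be a complex affine function whose real part is the first-order Taylor polynomial of $\varphi$ at the center of $S$. Choose the free imaginary constant so that, at this center, $\operatorname{Im}A_S$ agrees with the imaginary part of the parent's function. By (1), the two functions differ by $O(4^{-j})$ on the threefold enlargement of $S$.

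For $S$ in the last generation, let $\Phi_S$ be a primitive of $e^{A_S}$. On $S$ and the adjacent squares,

$$|\Phi_S'|=\lambda+O(L^{-1/2}),\qquad|\Phi_S''|\le C/L .$$

Suppose that $S$ and $\tilde S$ share a side created in generation $j$. They have a common ancestor in generation $j-1$, so $|\Phi_S'-\Phi_{\tilde S}'|\le C4^{-j}$ on $S\cup\tilde S$.

*Gluing.* Divide such a side into equal segments of length $l\in[4^j/2,4^j]$. Altogether there are $O(2^{-j}L)$ segments of generation $j$.

Use Cartesian coordinates in which the segment is $[0,l]\times\{0\}$ and $\tilde S$ lies above it. Attach to the segment the lens $|t_2|<t_1(l-t_1)/(2l)$. Different lenses are disjoint. Let $\chi$ be a fixed smooth function of $lt_2/(t_1(l-t_1))$ that equals $0$ below $-1/4$ and $1$ above $1/4$. Choose $z^*\in\Lambda$ such that $\Phi_{\tilde S}-\Phi_S-z^*=O(1)$ on the lens, and put

$$\Phi=\Phi_S+\chi\,(\Phi_{\tilde S}-\Phi_S-z^*)$$

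there. Outside the lenses put $\Phi=\Phi_S$ on $S$.

As a map into $\mathbb C/\Lambda$, the function $\Phi$ is smooth except at the $O(L)$ endpoints of the segments. In a lens, at distance $r$ from the nearer endpoint,

$$|\nabla\Phi-\nabla\Phi_S|\le C/r,\qquad|\nabla^2\Phi|\le C(r^{-2}+1/L).$$

Define

$$\omega(z)^2=\frac1L+\sum|z-x|^{-2}\,\mathbf 1\{1\le|z-x|\le2\cdot4^j\},$$

where the sum runs over both endpoints $x$ of every segment and $j$ is its generation. Then

$$\int_Q\omega^2\le CL\Big(1+\sum_jj2^{-j}\Big)\le CL .$$

*Cells.* Let $w\in R$ be a zero of $\Phi$ whose distance from all endpoints and from $\partial R$ exceeds a large constant. On a disc of suitable fixed radius about $w$, lift $\Phi$ to a map into $\mathbb C$ with $\Phi(w)=0$. Let $\omega_w$ be the minimum of $\omega$ on this disc. There $\nabla\Phi/\lambda$ is within $O(\omega_w)$ of a rotation and $\nabla^2\Phi=O(\omega_w^2)$. Both errors are small, so the lift is a diffeomorphism.

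Let $C_w$ be the preimage of the open Voronoi hexagon of $\Lambda$. These sets are disjoint, so $\sum\omega_w^2\le CL$. They cover $R$ up to a null set and $O(L)$ unit discs.

Let $s_1,s_2=1+O(\omega_w)$ be the singular values of $\lambda(w)\nabla\Phi(w)^{-1}$. Then

$$\alpha_w:=\int_{C_w}\lambda^2=s_1s_2+O(\omega_w^2),$$

$$\int_{C_w}\lambda^4|z-w|^2=Gs_1s_2\frac{s_1^2+s_2^2}2+O(\omega_w^2)=G(2\alpha_w-1)+O(\omega_w^2). \tag{5}$$

By the Cauchy–Schwarz inequality, the number of cells is $n_R+O(L^{3/2})$.

*Counting.* Carry out the construction with $(1\pm C_1L^{-1/2})\lambda$ in place of $\lambda$. For a large constant $C_1$, one family has more than $n_R+L^{3/2}$ cells and the other fewer than $n_R-L^{3/2}$. Since $\omega\ge L^{-1/2}$, the estimate $G(2\alpha_w-1)+O(\omega_w^2)$ in (5) holds for both families with the original $\lambda$.

Use the cells of the first family that lie to the left of a vertical line, and those of the second that lie to its right. Up to a null set, the rest of $R$ is within distance $C$ of at most $C_2L$ extra points of $\overline R$, wherever the line is. A unit step of the line changes the number of cells by $O(L)$. So this number can be made to lie in $[n_R-CL,\ n_R-C_2L]$. Let $W^*$ consist of the centers of the cells and the extra points, and sum (5). □

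For the opposite inequality, apply Lemma 1 to all inner cells. Their adjacency graph is planar, and $O(L)$ edges lead to other sites. So the sum of their side numbers exceeds six times their number by at most $CL$. With (2) we obtain

$$L^4\int_{\psi(R/L)}d(x,Y)^2\,dP\ \ge\ 2Gn_R-G|W\cap R|+c\sum_{w\in R}\eta_w^2-CL. \tag{6}$$

**Proposition 2.** *Let $\psi$ map the unit square into the interior of $F$, and let $R=Q$. Choose $L$ such that $n_Q=|W\cap Q|$. Then $L\asymp\sqrt m$ and $\sum_{w\in Q}\eta_w^2\le CL$.*

*Proof.* The number $|W\cap Q|$ does not depend on $L$, and it is of order $m$ by Lemma 5. Replace the corresponding elements of $Y$ by the points of Proposition 1. Outside $Q$ this raises $L^4\,\mathsf{IGD}_2^2$ by at most $CL$. By optimality, the left side of (6) is at most $Gn_Q+CL$. □

### 4.3 Equal Cells Fix the Orientation

We keep the assumptions of Proposition 2. Let $X$ be the set of defects, and put

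$$e(z)=L^{-1/2}+\max\{\eta_w: w\in W\cap Q,\ |w-z|\le C_0\}.$$

Then

$$|X|\le CL,\qquad\int_Qe^2\le CL. \tag{7}$$

Suppose that $B(z,3r)\subset Q$ contains no defect, where $r$ exceeds a large constant $r_0$. Map one Delaunay triangle meeting $B(z,2r)$ affinely onto an elementary triangle of $\Lambda$, preserving orientation, and continue across the edges. Six triangles meet at every site, and the disc is simply connected. So this gives a single-valued Lipschitz map $\Phi$ on $B(z,2r)$.

The derivatives $a=\partial\Phi$ and $b=\bar\partial\Phi$ are determined up to a common sixth root of unity. They satisfy

$$\bar\partial a=\partial b,\qquad\big||a|-\lambda\big|+|b|\le Ce. \tag{8}$$

The argument of $a$ is the orientation of the pattern. Let $\bar e$ be the root mean square of $e$ on $B(z,2r)$, and put $\bar q=r^{-2}\sum_{w\in B(z,2r)}|q_w-1|$.

**Proposition 3.** *Let $r_0\le r\le L^{1/4}$, and let $B(z,3r)\subset Q$ contain no defect. Let $\tau$ be real, smooth and supported in $B(z,r)$, with $|\nabla^j\tau|\le r^{-2-j}$ for $j\le2$. Then*

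$$\Big|\int a\,\nabla\tau\Big|\le C\mathcal R,\qquad\text{where}\quad\mathcal R=\frac{\bar q}r+\frac{\bar e^2}r+\frac{\bar e}{r^2}.$$

*Proof.* After scaling by a bounded factor, $\lambda=1+O(r/L)$ on the disc. Note that $r/L\le e$ and $1/L\le\mathcal R$. Define $J$ and $\mu$ on each triangle as in Lemma 2. Both $J-1$ and $\mu$ are $O(e)$.

*Area.* The planar cell measure is a smooth function of the six vectors $w_j-w$. It is homogeneous of degree $k$ and invariant under rotations and cyclic relabeling.

Its differential at the regular configuration is therefore invariant under the substitution $(v_j)\mapsto(\zeta v_{j-1})$. Averaging a perturbation over this substitution leaves an infinitesimal dilation and rotation. So the differential is determined by $k$. The mean $J_w$ of $J$ over the six triangles at $w$ is a function of the same kind, of degree $2$. Hence

$$q_w-1=\tfrac k2(J_w-1)+O(e^2+r/L).$$

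Each triangle has three vertices and area $1/2+O(e)$. Consequently

$$\int(J-1)\nabla\tau=\sum_w(J_w-1)\nabla\tau(w)+O(\mathcal R)=O(\mathcal R). \tag{9}$$

*Equilibrium.* Move the sites with velocity $\tau(w)$ or $i\tau(w)$, and let $\xi$ be the piecewise affine interpolant of this velocity. All triangles involved are acute, so the integral of $d(\cdot,W)^2$ over each of them is $I(T)$.

The gradient of the total integral with respect to $w$ is $2\int_{\Pi_w}(w-z')\,dz'$. So (3) gives $\sum_T\dot I(T)=O(1/L)$. Lemma 2 and $\int\partial\xi=0$ yield

$$\operatorname{Re}\int\big((J-1)\,\partial\xi-\tfrac35\bar\mu\,\bar\partial\xi\big)=O(\mathcal R).$$

Interpolation changes the gradient of $\tau$ by $O(r^{-4})$, which contributes $O(\bar e/r^2)$. The two choices of velocity, together with (9), give

$$\int\mu\,\partial\tau=O(\mathcal R). \tag{10}$$

*Compatibility.* By (8) and Lemma 3, $a=a_0(1+\alpha)$, where $a_0$ is a constant of modulus $1$ and the mean of $|\alpha|^2$ on $B(z,r)$ is $O(\bar e^2)$. Up to errors $O(|\alpha|^2+e^2)$, we have $J-1=-2\operatorname{Re}\alpha$ and $\mu=b/a_0$.

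Thus (9) gives $\int\operatorname{Re}\alpha\,\nabla\tau=O(\mathcal R)$. By (8) and (10),

$$\int\alpha\,\bar\partial\tau=a_0^{-1}\int b\,\partial\tau=O(\mathcal R).$$

It follows that $\int\operatorname{Im}\alpha\,\bar\partial\tau=O(\mathcal R)$. Since $\operatorname{Im}\alpha$ and $\tau$ are real, this controls both components of $\int\operatorname{Im}\alpha\,\nabla\tau$. □

### 4.4 Curvature Forces Unequal Cells

Multiscale estimates for the orientation of a crystal with dislocations also appear in the continuum theory of Lauteri and Luckhaus [18]. Here we need an estimate that makes no assumption on how the defects are arranged.

*Proof of Theorem 1.* Choose the chart so that a neighborhood of the square is mapped into $U$ and into the interior of $F$. By (1) we may arrange that $\partial\bar\partial\varphi$ has constant sign on $Q$ and

$$|\partial\bar\partial\varphi|\ge cL^{-2}. \tag{11}$$

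Suppose the theorem fails. Then there are IGD-optimal archives with $L\to\infty$, a fixed $k$ and numbers $t$ such that $q_w=(1+o(1))\,t$ for all but $o(L)$ regular sites. By (4) and (7), $t\to1$. A neighborhood of $X$ of fixed width contains $O(L)$ sites. So for every fixed $M$,

$$\sum_{w\text{ regular},\ d_X(w)\le8M}|q_w-1|=o(L). \tag{12}$$

For each power of two $r$, put $E_r=\int_{r/2\le d_X\le3r}e^2$. By (7), $\sum_rE_r\le CL$. Pass to a subsequence along which every $E_r/L$ converges, and put

$$\gamma(h)=\sup_{r\ge h}\ \lim\sqrt{E_r/L}.$$

Then $\gamma(h)\to0$ as $h\to\infty$.

Fix powers of two $h$ and $M$, with $h$ large and $M$ much larger. Constants $c,C$ will not depend on them, whereas $o(\cdot)$ refers to $L\to\infty$ with $h,M$ fixed. Every point of $\partial Q$ is within distance $C$ of a defect, because non-inner sites are defects. This keeps all discs used below inside $Q$.

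We write $\vartheta_r$ for a smooth radial mollifier supported in $B(0,r)$. We use repeatedly that averaging over discs whose radius is a $\frac12$-Lipschitz function of the center is bounded on $L^1$.

**Step 1. A covariant derivative.** For a complex function $u$ put

$$Du=du-12\,u\,\partial\varphi\,dz .$$

For $x\in Q$ let $\mathcal E_x(z)=\exp\big(6\varphi(x)+12\,\partial\varphi(x)(z-x)\big)$. This function is holomorphic, and (1) gives

$$|\mathcal E_x|=\lambda^6+O(|z-x|^2/L^2),\qquad|D\mathcal E_x|\le C|z-x|/L^2. \tag{13}$$

Let $u$ be bounded and Lipschitz on an annulus $\mathcal A=B(x,2r)\setminus B(x,r)$ with $r\le L^{2/3}$. To *fill* the disc $B(x,r)$, extend $u/\mathcal E_x$ inward by inversion, interpolate with a cutoff to its mean value on $\mathcal A$, and multiply by $\mathcal E_x$. Poincaré's inequality and (13) give

$$\int_{B(x,r)}|Du|\le C\int_{\mathcal A}|Du|+Cr^3/L^2. \tag{14}$$

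Over any family of disjoint discs, the last terms sum to $O(L^{2/3})$. On $\{d_X\le CM\}$, which has area $O(LM^2)$, the integrals of $|Du|$ and $|\nabla u|$ are interchangeable up to $o(L)$.

**Step 2. The orientation near the defects.** On $\{d_X\ge h\}$ put

$$r(z)=\min\{d_X(z)/4,\,M\},\qquad u_0(z)=\big((\vartheta_{r(z)}*a)(z)\big)^6 .$$

The sixth power removes the ambiguity of $a$. Let $\bar e(z)$ and $\bar q(z)$ refer to the radius $r(z)$. Lemma 3 and (8) give

$$\big||u_0|-\lambda^6\big|+r\,|\nabla u_0|\le C\bar e. \tag{15}$$

The derivative of the mollifier with respect to its scale is a divergence, namely $-\operatorname{div}(z\vartheta_r/r)$. So Proposition 3 applies to all terms of $\nabla u_0$ and gives

$$|\nabla u_0|\le C\big(\bar q/r+\bar e^2/r+\bar e/r^2\big).$$

Integrate this over $\{h\le d_X\le5M\}$. The first term contributes $o(L)$ by (12). The shell $\{r\le d_X\le2r\}$ has area $O(Lr^2)$, so there the other two terms contribute at most $C\sqrt{LE_r}/r$. Summation over dyadic $r\ge h$ gives

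$$\int_{h\le d_X\le5M}|\nabla u_0|\ \le\ C\,\frac{\gamma(h)}h\,L+o(L). \tag{16}$$

**Step 3. Removing small clusters of defects.** Apply Lemma 4 to $X$ with $r_1=2h$ and $r_2=M$. The annuli around the discs of $\mathcal F$ lie in $\{h\le d_X\le2M\}$. Fill these discs and call the result $u_1$.

Let $X'$ be the set of defects that are not the center of any isolated disc. By Lemma 4(b), $u_1$ is defined and locally Lipschitz on

$$\Omega=\{z\in Q:d_{X'}(z)>h\}.$$

By (14), the bound (16) holds for $u_1$ on $\Omega\cap\{d_X\le5M\}$.

Every point of $X'$ has at least $c\log(M/h)$ defects within distance $8M$. Hence a maximal $M$-separated subset $N$ of $X'$ satisfies

$$|N|\le CL/\log(M/h). \tag{17}$$

On $\{d_X>4M\}$ we have $u_1=a_M^6$ and $\bar\partial a_M=\partial b_M$, where $a_M=\vartheta_M*a$ and $b_M=\vartheta_M*b$. Let $\chi$ be a cutoff with $|\nabla\chi|\le1/M$ that equals $0$ for $d_X\le4M$ and $1$ for $d_X\ge5M$. Then $\bar\partial u_1=\nu+\partial g$ on $\Omega$, with

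$$g=6\chi a_M^5b_M,\qquad\nu=(1-\chi)\,\bar\partial u_1-6a_M^5b_M\,\partial\chi-30\chi\,a_M^4b_M\,\partial a_M .$$

These expressions do not depend on the sixth root of unity. By (8) and Lemma 3, $|b_M|+M|\partial a_M|\le C\bar e$. Estimating the three terms of $\nu$ in turn gives

$$\|\nu\|_{L^1(\Omega)}\le CL\Big(\frac{\gamma(h)}h+\gamma(M)+\frac1M\Big)+o(L). \tag{18}$$

Put $H=|g|+\big||u_1|-\lambda^6\big|$. Outside the filled discs, $H\le C\bar e$.

Consider a filled disc $B(x,r)$, and let $e_B$ be the root mean square of $e$ on $B(x,4r)$. By (15), on the surrounding annulus $u_0$ is within $Ce_B$ of a constant of modulus $\lambda(x)^6$. The same then holds for the filling. Lemma 4(a) and (7) therefore give

$$\int_\Omega H^2\le CL. \tag{19}$$

**Step 4. Large scales.** Let $r_2$ be the largest power of two not exceeding $L^{2/3}$. On $\Omega$ put

$$\sigma(z)=\min\{\tfrac18(d_N(z)-2M)_+,\ r_2\},\qquad u_2(z)=(\vartheta_{\sigma(z)}*u_1)(z),$$

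with $u_2=u_1$ where $\sigma=0$. If $\sigma(z)>0$, then $B(z,2\sigma(z))\subset\Omega$. The function $u_2$ is locally Lipschitz.

On $\Omega\cap\{d_N\le3M\}$, the integral of $|\nabla u_2|$ is at most a constant times the integral of $|\nabla u_1|$ over $\Omega\cap\{d_X\le4M\}$. So it obeys the bound (16).

Now let $d_N(x)\ge3M$ and $\sigma=\sigma(x)$. Let $\bar\nu$ be the mean of $|\nu|$ and $\bar H$ the root mean square of $H$ on $B(x,2\sigma)$. Put

$$\Theta=\sigma\bar\nu+\bar H+\sigma^2/L^2 .$$

Apply Lemma 3 to $u_1/\mathcal E_x$, using (13) and

$$\bar\partial(u_1/\mathcal E_x)=\nu/\mathcal E_x-g\,\partial(1/\mathcal E_x)+\partial(g/\mathcal E_x).$$

It gives a constant $v_0$ of modulus $1$ such that the mean of $|u_1-v_0\mathcal E_x|$ on $B(x,\sigma)$ is at most $C\Theta$. Radial mollification at any scale reproduces the holomorphic function $\mathcal E_x$, and $D\mathcal E_x(x)=0$. Hence at the point $x$,

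$$|Du_2|\le C\Theta/\sigma,\qquad\big||u_2|-\lambda^6\big|\le C\Theta. \tag{20}$$

Apply Lemma 4 to $N$ with radii between $8M$ and $r_2$. Fill the discs of the resulting family $\mathcal F'$, and call the result $u_3$. By Lemma 4(c), the integral of $\sigma^{-2}$ over $\{d_N\ge3M\}\setminus\bigcup\mathcal F'$ is at most $C(|N|+L^{2/3})$.

By (19), (20) and the Cauchy–Schwarz inequality, the integral of $|Du_2|$ over this set is at most

$$C\Big(\|\nu\|_1+\sqrt{L\,(|N|+L^{2/3})}+L^{2/3}\Big).$$

The set contains the annuli used for the filling. Combining this with (14), (17) and (18), we obtain

$$\int_\Omega|Du_3|\le CL\Big(\frac{\gamma(h)}h+\gamma(M)+\frac1M+\frac1{\sqrt{\log(M/h)}}\Big)+o(L). \tag{21}$$

By (18) and (19), the integral of $\Theta$ over $\{d_N\ge3M\}$ is $O(L^{5/3})$. The discs of $\mathcal F'$ have total area at most $L^2/16$, by Lemma 4(a). So (20) shows that $|u_3|\ge c$ outside a set of area $L^2/16+o(L^2)$.

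**Step 5. Turning along a circle.** Let $\Gamma$ be a circle of radius $r_*=c_0L/h$. Choose its center uniformly at random in the square of side $L/2$ concentric with $Q$.

The probability that $\Gamma$ comes within distance $h$ of $X$ is at most $C|X|r_*h/L^2$. This is at most $1/4$ for a small constant $c_0$. The probability that $|u_3|<c$ at the rightmost point of $\Gamma$ is at most $1/4+o(1)$. So with probability at least $1/3$ neither event occurs, and then $\Gamma\subset\Omega$.

On such a circle, start at the rightmost point and put $p=\exp\big(12\int\partial\varphi\,dz\big)$. Then $|p|\asymp1$ and $d(u_3/p)=Du_3/p$. By Stokes' theorem, after one turn $p$ equals

$$\exp\Big(24\,i\iint\partial\bar\partial\varphi\Big),$$

where the integral is over the enclosed disc. By (1) and (11), this phase has order $r_*^2/L^2$, which is small because $h$ is large. Since $u_3$ returns to its initial value,

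$$\oint_\Gamma|Du_3|\ \ge\ c\,r_*^2/L^2 .$$

The expectation of the integral of $|Du_3|$ over $\Gamma\cap\Omega$ is at most $Cr_*L^{-2}\int_\Omega|Du_3|$. Therefore

$$\int_\Omega|Du_3|\ \ge\ c\,L/h. \tag{22}$$

Compare (21) with (22). Divide by $L$, let $L\to\infty$, and then let $M\to\infty$. This gives $c\le C\gamma(h)$ for all large $h$, which contradicts $\gamma(h)\to0$. □

### 4.5 Optimal Averaged Hausdorff Archive ($\Delta_2$)

*Proof of Theorem 2.* We compare the two parts of the indicator as in [3]. By Lemma 5, an IGD-optimal archive has

$$\mathsf{GD}_2\le C/m<cm^{-1/2}\le\mathsf{IGD}_2$$

for large $m$. Since $\Delta_2\ge\mathsf{IGD}_2$ for every archive, the two indicators have the same minimum and the same minimizers.

Cover $F$ by finitely many isothermal squares. Taking successive differences splits it, up to a null set, into regions $R$ as in Sect. 4.1. Use one value of $L$ for all of them, chosen such that $\sum_Rn_R=m$.

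Proposition 1 gives $L^4\,\mathsf{IGD}_2^2\le Gm+CL$ for an optimal archive. Summing (6) over the regions gives $\sum_w\eta_w^2\le CL$. Hence all but $O(L)$ sites are regular. By (4) and the boundedness of $q_w$,

$$\frac1m\sum_w(q_w-1)^2\le\frac CL\le\frac C{\sqrt m}.$$

This is the upper bound.

For the lower bound, apply Theorem 1 with $U=F$ and with $t$ equal to the mean of the $q_y^{(k)}$. The squared coefficient of variation is then at least $c^3\sqrt m/m$. □

## 5 Conclusions

Equal spacing is an exact property of optimal $\Delta_2$-archives on circular fronts with two objectives. On smooth curved fronts with three objectives it survives only on average. The cell measures have relative spread of order $m^{-1/4}$, and at least $c\sqrt m$ cells deviate by a percentage that does not shrink with $m$. In benchmarking, some variation in these measures is therefore a feature of the optimum and need not indicate a deficient algorithm. In quantization, the cellwise form of Gersho's equal-distortion conjecture is false already for the bivariate normal distribution.

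Several questions remain. The constants in Theorem 1 come from an indirect argument and are not explicit. The proof uses the smoothness of the cell measure, so it does not cover the distance to the nearest neighbor. It gives no lower bound for intrinsically flat fronts with constant density. Exponents $p\ne2$ and fronts with four or more objectives are also left open.
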